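# The Monotone Travelling Salesman Polytope up to Degree 5/3, and a Shannon-Type Bound for Linear Forests

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We prove that a vector of the forest polytope is a convex combination of linear forests if all its degrees are at most 5/3. A 2-matching constraint shows that 5/3 is best possible. For $n\ge 6$ this gives a complete and non-redundant linear description of the part of the monotone travelling salesman polytope in which no degree exceeds 5/3. It follows that a loopless multigraph with maximum degree $\Delta$ and fractional arboricity $a^*$ has fractional linear arboricity at most $\max\{a^*,3\Delta/5\}$, and neither coefficient can be lowered. If $\Delta/\log n\to\infty$, the same bound holds for the linear arboricity itself up to a factor $1+o(1)$. The proof also yields a polynomial rounding algorithm.*

## 1. Introduction and Notation

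Grötschel [8] determined which of Edmonds's inequalities [3] define facets of the monotone 2-matching polytope of a complete graph. He pointed out that almost all of them are also facets of the monotone travelling salesman polytope. That polytope has many further facets, and no complete list is known. We ask in which region these further facets can be ignored, and we give a sharp answer in terms of the degrees. Up to degree 5/3, the subtour elimination constraints on at most five nodes suffice (Theorem 11). Immediately above 5/3, a 2-matching constraint is needed.

This is an analogue, for linear forests, of Shannon's edge colouring theorem [11]. The fractional form of that theorem says that a nonnegative vector with degrees at most 2/3 is a convex combination of matchings. It is the special case of our result in which every node carries a pendant edge of value 1.

The closest earlier work lies in two directions.

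*Linear arboricity.* Wdowinski [13] proved that a loopless multigraph of maximum degree $\Delta$ and arboricity $a$ splits into $\max\{\lceil\Delta/2\rceil+1,\,2a\}$ linear forests, and that $\frac98\max\{\Delta/2,a\}$ may be necessary. He asked for the optimal pairs $(c,c')$ in asymptotic bounds of the form $\max\{c\Delta/2,\,c'a\}$. Theorem 12 shows that $(6/5,1)$ is an optimal pair for the fractional problem, and for the integral problem when $\Delta/\log n\to\infty$. Much better bounds hold for simple graphs of large degree [1], [6]. Simple 5-regular graphs split into three linear forests [5].

*Tours of maximum weight.* The best published approximation ratio for nonnegative weights is 4/5, due to Dudycz, Marcinkowski, Paluch and Rybicki [2]. They observe that 5/6 would follow if two copies of a 2-factor and a perfect matching could always be split into three linear forests, and that triangles and 4-cycles can prevent this. Our theorem gives the ratio 5/6 as a by-product (Corollary 14).

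The proof studies vertices of the forest polytope with degree constraints, as do Goemans [7] and Singh and Lau [12]. Their trees may exceed the degree bounds, whereas our forests may not.

Let $K_n=[V,E]$ be the complete graph on $n$ nodes. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$, and $\omega(S)$ the set of edges with exactly one end in $S$. For a vector $y$ and a set $F$ of indices we write $y(F)=\sum_{e\in F}y_e$. The *degree* of a node is $d(v)=y(\omega(v))$. The *support* of $y$ is the graph on $V$ formed by the edges with $y_e>0$. An edge is *full* if $y_e=1$ and *fractional* if $0<y_e<1$. The restriction of $y$ to $E(S)$ is denoted by $y|S$.

A *linear forest* is a set of edges forming node-disjoint paths. We call $y$ *decomposable* if it is a convex combination of incidence vectors of linear forests. Equivalently, there is a random linear forest $L$ with $\Pr[e\in L]=y_e$ for all $e$. We then say that $L$ *represents* $y$. If $y$ is decomposable and $0\le z\le y$, then $z$ is decomposable.

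## 2. The monotone travelling salesman polytope

The monotone travelling salesman polytope $\tilde Q^n_T$ is the convex hull of the incidence vectors of all subsets of hamiltonian cycles of $K_n$. It contains every decomposable vector. We use the following description of the forest polytope $F(V)$.

**Theorem 1** (Edmonds [4]). *The convex hull $F(V)$ of the incidence vectors of forests is given by $y\ge0$ and*

$$y(E(S))\le |S|-1\qquad\text{for all }\emptyset\ne S\subseteq V. \tag{1}$$

A set $S$ is *tight* if (1) holds with equality. For $S\neq V$, inequality (1) is a subtour elimination constraint and is valid for $\tilde Q^n_T$. The 2-matching constraints are valid for $\tilde Q^n_T$ as well. In particular, if $|W|=3$ and $Z\subseteq\omega(W)$ consists of three disjoint edges, then

$$y(E(W))+y(Z)\le4 . \tag{2}$$

By [8, Theorem 9], inequality (2) is a facet of the monotone 2-matching polytope.

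**Proposition 2.** *For $n\ge6$ and every $\beta>5/3$, some $y\in F(V)$ with all degrees at most $\beta$ lies outside $\tilde Q^n_T$.*

*Proof.* We may assume $\beta\le2$. Give the edges of $Z$ the value 1, the edges of $E(W)$ the value $(\beta-1)/2$, and all other edges the value 0. This vector satisfies (1) and has degrees at most $\beta$. It violates (2). □

For the induction we need a class of vectors in which a few larger degrees are allowed. A node is *light* if $d(v)\le5/3$ and *heavy* otherwise. A vector $y\in F(V)$ is *admissible* if

- every heavy node lies on exactly two edges of the support, at least one of which is full, and
- no fractional edge joins two heavy nodes.

Restrictions of admissible vectors are admissible, because a node that stays heavy keeps both its edges. We shall prove that every admissible vector is decomposable.

## 3. Trivial reductions and tight sets

An admissible vector is *reduced* if its support is connected and no node lies on two full edges.

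**Lemma 3.** *Let $y$ be admissible but not reduced. If all admissible vectors on fewer nodes are decomposable, then so is $y$.*

*Proof.* a) If the support is disconnected, decompose the restrictions to its components.

b) Let $ua$ and $ub$ be full. Then $u$ is heavy, so it lies on no other edge of the support, and $y_{ab}=0$ by (1). Delete $u$ and give $ab$ the value 1. The remaining degrees do not change. For a set $S$ containing $a$ and $b$, inequality (1) follows from the old inequality for $S\cup\{u\}$. So the new vector is admissible. Every forest of a decomposition contains $ab$, and we replace this edge by $ua$ and $ub$. □

In a reduced vector the full edges form a matching. We call their ends *ports* and all other nodes *plain*. The fractional edges at a light port have total value at most 2/3. A heavy node is a port with a single fractional edge. That edge has value greater than 2/3 and leads to a light node, which must therefore be plain.

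A *block* is an inclusionwise minimal tight set with at least three nodes. The next lemma says that a block can be attached to the rest of the graph as if it were a single full edge.

**Lemma 4.** *Let $y$ be reduced, let $S$ be a block, and let the random linear forest $P$ represent $y|S$. Let $B$ be the set of light nodes in $S$, and put $t(u)=y(\omega(u)\setminus E(S))$ for $u\in B$.*

*a) $P$ is a hamiltonian path of $S$, and $|S|\le20$. Every edge of the support that leaves $S$ has an end in $B$ and value at most 2/3.*

*b) There is a partition $B=B_1\cup B_2$, with $B_2$ possibly empty and $t(B_1),t(B_2)\le2/3$, that has the following property. Every random set $U\subseteq B$ with*

$$\Pr[u\in U]=t(u)\ \ (u\in B),\qquad |U\cap B_1|\le1,\qquad |U\cap B_2|\le 1 \tag{3}$$

*can be coupled with $P$ so that all nodes of $U$ are ends of $P$.*

*Proof.* a) Since $S$ is tight, $P$ always has $|S|-1$ edges, so it is a hamiltonian path. Let $T$ be the set of its two ends, and put $\rho(u)=\Pr[u\in T]$. The degree of $u$ in $y|S$ is $2-\rho(u)\geq 1$. Hence

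$$\rho(S)=2,\qquad 0\le t(u)\le\rho(u)-\tfrac13\le\tfrac23\quad(u\in B). \tag{4}$$

Suppose a heavy node $u\in S$ has only one of its edges in $E(S)$. That edge is full, so $S-u$ is tight. By minimality, $S-u$ consists of the two ends of a full edge. Then two full edges meet, which is impossible. So heavy nodes of $S$ have both their edges in $E(S)$. With (4), this proves the statement on edges leaving $S$.

Every heavy node of $S$ is an inner node of a *link*. By this we mean a path in the support with one or two inner nodes, all heavy, and with both ends in $B$; the ends may coincide. As $P$ is connected, it omits at most one edge of each link. An omitted edge is fractional, and its heavy end is an end of $P$. Therefore:

> (5) The number of heavy ends of $P$ equals the number of links not contained in $P$.

Since $P$ has no cycle, it contains at most $|B|-1$ links. By (4), $|B|\le6$. So there are at most seven links, and $|S|\le6+14$.

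b) In both cases below we verify

$$\Pr[U\cap W\ne\emptyset]\le\Pr[T\cap W\ne\emptyset]\qquad\text{for all }W\subseteq B. \tag{6}$$

For $|W|=1$ this follows from (4).

*Case 1: $t(B)\le2/3$.* Take $B_1=B$. For $|W|\ge2$ we have

$$\Pr[T\cap W\neq\emptyset]\ge\tfrac12\rho(W)\ge \tfrac12t(W)+\tfrac13\ge t(W),$$

which gives (6). Since $|U|\le1$, the inequalities (6) are Hall's conditions for placing the events $U=\{u\}$ disjointly inside the events $u\in T$. So the coupling exists.

*Case 2: $t(B)>2/3$.* Let $\varepsilon=2-\rho(B)$ be the expected number of heavy ends. By (4) we have $|B|\ge2$ and $0\le\varepsilon\le2-|B|/3-t(B)$. Hence $|B|\in\{2,3\}$. We prove (6) and find a node $a\in B$ with $\rho(a)\ge2/3$.

Let $|B|=2$. Then $\varepsilon<2/3$, so $\rho(B)>4/3$ and $a$ exists. The path $P$ contains at most one link. If there were two links, (5) would give $\varepsilon\ge1$. So there is at most one link, and $P$ always has an end in $B$. This gives (6).

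Let $|B|=3$. Then $\varepsilon\le1-t(B)<1/3$. With probability at least $1-\varepsilon\ge t(B)$, both ends of $P$ lie in $B$. In that event $T$ meets every $W\subseteq B$ with $|W|\ge2$, which gives (6). If there is no link, then $\rho(B)=2$ and $a$ exists. Otherwise fix a link. Whenever $T\subseteq B$, this link lies in $P$ by (5). So it joins two distinct nodes $b,c\in B$, and $T\ne\{b,c\}$ in that event, because $P$ also visits the third node $a$ of $B$. Hence $\rho(a)\ge1-\varepsilon>2/3$.

Put $B_1=\{a\}$ and $B_2=B-a$. Then $t(B_1),t(B_2)\le2/3$ by (4); when $|B_2|=2$, use $\rho(B_2)\le4/3$. For $u\in B_2$,

$$\Pr[T=\{a,u\}]\ge\rho(a)+\rho(u)-1\ge t(u)\ge\Pr[U=\{a,u\}].$$

So we can couple each event $U=\{a,u\}$ with a part of the event $T=\{a,u\}$. Removing these parts lowers both sides of (6) by the same amount. In what remains, $|U|\le1$, and we finish as in Case 1. □

In the situation of Lemma 4 we *shrink* $S$ as follows. Replace $S$ by two new nodes $s_1,s_2$. Keep all values outside $S$, and put

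$$y'_{s_1s_2}=1,\qquad y'_{s_iv}=\sum_{u\in B_i}y_{uv}\quad(v\notin S,\ i=1,2).$$

**Lemma 5.** *The vector $y'$ is admissible. If it is decomposable, then so is $y$.*

*Proof.* a) Let $X\subseteq V\setminus S$. Since $S$ is tight,

$$y'(E(X\cup\{s_1,s_2\}))=1+y(E(X\cup S))-(|S|-1)\le|X|+1 .$$

Removing one of $s_1,s_2$ lowers the left side by at least 1. So $y'$ satisfies (1). The nodes $s_1,s_2$ are light, and the other degrees are unchanged. Both edges at a heavy node outside $S$ have value greater than 2/3, so they do not meet $S$. Thus $y'$ is admissible.

b) Let $L'$ represent $y'$. It contains $s_1s_2$ and at most one further edge at each $s_i$. Replace such an edge $s_iv$ by $uv$, where $u\in B_i$ is chosen with probability $y_{uv}/y'_{s_iv}$. The set $U$ of chosen nodes satisfies (3). Given $U$, draw $P$ according to the coupling of Lemma 4, and put $P$ in the place of $s_1s_2$.

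The result contains each edge $e$ with probability $y_e$. Its degrees are at most 2, because the new edges are attached to distinct ends of $P$. It has no cycle, because contracting $P$ in it gives the same graph as contracting $s_1s_2$ in $L'$. □

## 4. Vectors without proper blocks

Let $y$ be reduced. A port is *loose* if it lies on exactly one fractional edge and the other end of that edge is plain. All heavy nodes are loose. Hence $y$ belongs to the polytope

$$R(y)=\{z\in F(V)\mid z_e=y_e\text{ if }y_e\in\{0,1\},\ \ z(\omega(v))\le\tfrac53\text{ if }v\text{ is not loose}\}.$$

Every $z\in R(y)$ is admissible, since its heavy nodes are loose ports of $y$ and no fractional edge joins two loose ports. We call $y$ *extreme* if it is a vertex of $R(y)$.

A node is *saturated* if it is not loose and has degree exactly 5/3. A *piece* is a connected component of the graph formed by the fractional edges and their ends. For a piece $K$, let $D_K$ be the space of vectors $z$ on the edges of $K$ with $z(\omega(v))=0$ at every saturated node $v$. If $K$ has $m_K$ edges, $n_K$ nodes and $r_K$ unsaturated nodes, then

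$$\dim D_K\ge m_K-n_K+r_K . \tag{7}$$

We shall use the following observation repeatedly.

> (8) If a saturated plain node lies on exactly two fractional edges, both have value greater than 2/3. So none of its neighbours in the support is a light port.

**Lemma 6.** *If $D_K=\{0\}$, then $K$ has one of the following types:*

*(i) a single edge of value 2/3 joining two ports;*

*(ii) an odd cycle of ports with all values 1/3;*

*(iii) an odd cycle of plain nodes with all values 5/6.*

*Moreover, every piece with a saturated leaf has type (i).*

*Proof.* A saturated leaf is a port whose fractional edge has value 2/3. It is not loose, so the other end of that edge is a port. This port is light, hence it lies on no further fractional edge. So the piece has type (i).

Now let $D_K=\{0\}$, and let all leaves of $K$ be unsaturated. By (7), $m_K\le n_K-r_K$. A tree would have $r_K\ge2$ and $m_K=n_K-1$, so $K$ is not a tree. Hence $m_K=n_K$ and $r_K=0$, and $K$ is a cycle of saturated nodes. It is odd, since otherwise alternating signs give a nonzero vector in $D_K$. By (8), its nodes are all ports or all plain. The degree equations then determine the values. □

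A piece of type (iii) is the whole support, because the support is connected.

**Lemma 7.** *Let $y$ be reduced and extreme, let $n\ge4$, and suppose there is no block different from $V$. Then one of the following holds:*

*(A) every forest in the support that contains all full edges is linear;*

*(B) $V$ is not tight, all pieces have type (i) or (ii), and type (i) occurs;*

*(C) there is a piece, and all pieces have type (ii).*

*Proof.* Note that (A) holds whenever every node lies on at most two edges of the support.

If $V$ is not tight, no tight set contains a fractional edge. Then $y\pm\delta z\in R(y)$ for $z\in D_K$ and small $\delta>0$. So all spaces $D_K$ vanish, and Lemma 6 gives the assertion.

From now on let $V$ be tight. By the same argument, no nonzero vector $z$ in the direct sum of the $D_K$ has $z(E)=0$. Thus $\sum_K\dim D_K\le1$. Also $D_K=\{0\}$ whenever $r_K=0$, as one sees by adding the degree equations.

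For each node $v$, the set $V-v$ is not tight, so $d(v)>1$. As $y$ is reduced, $d(v)<2$. Hence every node lies in a piece, every leaf of a piece is a port, and

$$\sum_{v\in V}(2-d(v))=2,\qquad 0<2-d(v)<1 . \tag{9}$$

1) Suppose no node is plain. Then no node is loose, so all nodes are light, and $n\in\{4,6\}$ by (9). For $n=4$ there are two disjoint full edges, and (A) holds. For $n=6$ all nodes are saturated. The pieces are then three edges of type (i) or two triangles of type (ii), so (A) or (C) holds.

2) Suppose a piece $K$ contains a plain node. If $D_K=\{0\}$, then $K$ has type (iii) and (A) holds. So let $\dim D_K=1$. Then $r_K\ge1$, and all other pieces have type (i) or (ii). All leaves of $K$ are unsaturated, and $m_K\le n_K-r_K+1$ by (7). This leaves two cases.

2a) *$r_K=2$, and $K$ is a path whose ends are the unsaturated nodes.* By (8), all inner nodes are plain, so $K$ contains exactly two ports. The total number of ports is even. Hence the number of pieces of type (ii) is even. Two such pieces would contribute at least 2 to the sum (9) and leave nothing for $K$. So there is none, and (A) holds.

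2b) *$r_K=1$, and $K$ contains exactly one cycle $C$.* This cycle is odd, since an even cycle would give a nonzero $z\in D_K$ with $z(E)=0$. Let $u$ be the unsaturated node. All other nodes of $V$ are saturated, so (9) gives $d(u)=(n-1)/3$ and $n\in\{5,6\}$. In particular, all nodes are light.

First let $K=C$. If a saturated node of $C$ is plain, then by (8) all nodes of $C$ are plain, and (A) holds. Otherwise $u$ is the plain node and its neighbours are ports. Both its edges then have value less than 2/3, which contradicts $d(u)\ge4/3$.

Now let $K\ne C$. Then $K$ consists of $C$ and a path $Q$ from a node $v\in C$ to the leaf $u$. Since $u$ is a light port, (8) shows that all inner nodes of $Q$ are ports. Also by (8), the nodes of $C-v$ are all plain or all ports.

If they are plain, so is $v$, and all edges of $C$ have value greater than 2/3. By (1), $C$ is not a triangle. Then $C$ has five nodes and $u$ is the only port, which is impossible.

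So $v$ is the only plain node of $V$. The number of ports is even, hence $n=5$, and the fractional edge at $u$ has value 1/3. The two edges of $C$ at $v$ have values less than 2/3, so the edge of $Q$ at $v$ has value greater than 1/3. Therefore $Q$ has an inner node, and exactly one since $n=5$. This node is a port whose fractional edges sum to more than 2/3, a contradiction. □

In case (C), choose a piece $K$. It has an odd number of nodes, so there is a full edge $qq'$ with $q\in K$ and $q'\notin K$.

**Lemma 8.** *In case (C), if the restriction of $y$ to $V\setminus\{q,q'\}$ is decomposable, then so is $y$.*

*Proof.* Let $p_1,p_2$ be the neighbours of $q$ in $K$. If $q'$ lies in a piece, let $p'_1,p'_2$ be its neighbours there. All these nodes are distinct. Let $L_0$ represent the restriction. Each such neighbour $p$ keeps its full edge and one edge $f_p$ of value 1/3. Call $p$ *open* if $f_p\notin L_0$. This has probability 2/3, and an open node is an end of a path of $L_0$.

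Fix $L_0$. Call a pair $(i,j)\in\{1,2\}^2$ *bad* if $p_i$ and $p'_j$ are the two ends of one path of $L_0$. Two distinct bad pairs differ in both coordinates. So one of the sets $\{(1,1),(2,2)\}$ and $\{(1,2),(2,1)\}$ contains no bad pair. Choose $(i,j)$ uniformly from such a set.

Add $qq'$ to $L_0$. Add $qp_i$ if $p_i$ is open, and add $q'p'_j$ if $p'_j$ exists and is open. The degrees stay at most 2. A cycle could arise only from a bad pair, so the result is a linear forest. Given $L_0$, each of $i$ and $j$ is uniform. Hence every fractional edge at $q$ or $q'$ is used with probability $\frac12\cdot\frac23=\frac13$. □

**Theorem 9.** *Every admissible vector is decomposable.*

*Proof.* We use induction on the number of nodes and then on the number of fractional edges. For $n\le3$ every forest is linear, and Theorem 1 applies. By Lemma 3 we may assume that $y$ is reduced.

Write $y$ as a convex combination of vertices of $R(y)$. Those with fewer fractional edges are decomposable by induction. The others have the same support and full edges as $y$, so they are reduced and extreme. We may therefore assume that $y$ is extreme.

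If there is a block $S\ne V$, then $y|S$ and the shrunk vector $y'$ are decomposable by induction, and Lemma 5 applies. Otherwise we use Lemma 7.

In case (A), Theorem 1 gives the decomposition.

In case (B), all values are multiples of 1/3, and no set with at least three nodes is tight. So we may raise an edge of type (i) from 2/3 to 1 without violating (1). Each of its ends then lies on two full edges and on no other edge of the support. The new vector is admissible and has fewer fractional edges. It is decomposable by induction, and it dominates $y$.

In case (C), apply induction and Lemma 8. □

**Corollary 10.** *Every $y\in F(V)$ with all degrees at most 5/3 is a convex combination of linear forests.* □

## 5. The linear description and its consequences

**Theorem 11.** *For $n\ge6$, the polytope $\{x\in\tilde Q^n_T\mid x(\omega(v))\le5/3\text{ for all }v\in V\}$ has the following complete and non-redundant description:*

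$$\begin{aligned}
&0\le x_e\le1&&\text{for all }e\in E,\\
&x(\omega(v))\le 5/3&&\text{for all }v\in V,\\
&x(E(S))\le|S|-1&&\text{for all }S\subseteq V\text{ with }3\le|S|\le5 .
\end{aligned}$$

*If 5/3 is replaced by a larger number, the description is incomplete, even after all inequalities (1) are added.*

*Proof.* a) The inequalities are valid. Conversely, let $x$ satisfy them. For $|S|\ge6$, the degree constraints give $x(E(S))\le5|S|/6\le|S|-1$. So $x\in F(V)$, and $x\in\tilde Q^n_T$ by Corollary 10.

b) For small $\delta>0$, each of the following vectors violates exactly one inequality of the system:

- the value $-\delta$, or the value $1+\delta$, on a single edge;
- equal values of sum $5/3+\delta$ on $\omega(v)$;
- equal values of sum $|S|-1+\delta$ on $E(S)$, where $3\le|S|\le5$.

All other entries are zero. So no inequality is redundant.

c) The last assertion is Proposition 2. □

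Let $G$ be a loopless multigraph on $n\ge2$ nodes with maximum degree $\Delta$. Its *fractional arboricity* is $a^*=\max_{|S|\ge2}|E_G(S)|/(|S|-1)$. Its *linear arboricity* $la(G)$ is the least number of linear forests that cover its edges. The *fractional linear arboricity* $la^*(G)$ is the least total weight of a family of linear forests, with nonnegative weights, that covers each edge with weight at least 1.

**Theorem 12.** *Let $k=\max\{a^*,\,3\Delta/5\}$. Then*

*a) $la^*(G)\le k$;*

*b) $la(G)\le k+52\,k^{2/3}(\ln n)^{1/3}$.*

*In particular, $la(G)\le(1+o(1))k$ if $\Delta/\ln n\to\infty$. Neither coefficient in the definition of $k$ can be lowered, in a) or in this asymptotic bound.*

*Proof.* We may assume that $G$ has an edge, so $k\ge1$.

a) Let $y_{uv}$ be the multiplicity of $uv$ divided by $k$. By Corollary 10, some random linear forest represents $y$. Replace each of its edges by a uniformly chosen parallel copy. The resulting linear forest $L$ contains every edge of $G$ with probability $1/k$.

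b) We use the usual semi-random argument, with induction on the number of edges. Put $\lambda=\ln n$ and $f(k)=k+52k^{2/3}\lambda^{1/3}$. If $k\le22^3\lambda$, greedy edge colouring gives $la(G)\le2\Delta\le10k/3\le f(k)$.

Otherwise let $m=\lceil k^{2/3}\lambda^{1/3}\rceil$, and delete from $G$ the union of $m$ independent copies of $L$. Consider the following edge sets $A$ of $G$: the stars, with $b_A=5/3$, and the sets $E_G(S)$ for $2\le|S|\le5$, with $b_A=|S|-1$. There are fewer than $n^5$ of them. As in the proof of Theorem 11, $k=\max_A|A|/b_A$, and the same formula holds for subgraphs of $G$.

The expected number of surviving edges of $A$ is $|A|(1-1/k)^m$. Each forest has at most four edges in $A$. By the bounded differences inequality [10], the number of survivors exceeds its mean by $\sqrt{40m\lambda}$ with probability at most $n^{-5}$. So for some choice of the forests, the remaining multigraph has parameter

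$$k'\le k-m+h,\qquad\text{where }\ h=\frac{m^2}{2k}+\sqrt{40m\lambda}\le11k^{1/3}\lambda^{2/3}\le\frac m2 .$$

By induction and the concavity of $k^{2/3}$,

$$la(G)\le m+f(k')\le k+h+52\lambda^{1/3}\Big(k-\frac m2\Big)^{2/3}\le f(k)+h-\frac{52}{3}\lambda^{1/3}mk^{-1/3}\le f(k).$$

c) The coefficient of $a^*$ cannot be lowered, since two nodes joined by parallel edges have $la^*=a^*=\Delta$. Now let $c<3/5$. Take the graph of Proposition 2, with multiplicity $s$ on $E(W)$ and $t$ on $Z$, where $s/t$ is slightly larger than 1/3. Then $a^*=t$ and $\Delta=t+2s$, so $\max\{a^*,c\Delta\}=t$. By (2), $la^*\ge3(s+t)/4>t$. Multiplying $s$ and $t$ by a common factor preserves this ratio, while $n=6$ stays fixed. □

Finally we make the decomposition algorithmic.

**Theorem 13.** *Given a rational admissible vector $y$ and rational weights $w$, one can find in polynomial time a linear forest $L$ with $w(L)\ge wy$ that lies in the support and contains all full edges.*

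*Proof.* We follow the proof of Theorem 9. Each reduction becomes a single recursive call, apart from the splitting into components.

1) If $y$ is not reduced, proceed as in Lemma 3. The new edge $ab$ gets the weight $w_{ua}+w_{ub}$.

2) Replace $y$ by a vertex of $R(y)$ that maximizes $w$. This takes polynomial time [9]. If the number of fractional edges drops, start again. Otherwise $y$ is now extreme. Its fractional edges have nonnegative weights, since their values can be lowered within $R(y)$.

3) Search for a block $S\ne V$. By Theorem 9 and Lemma 4, it suffices to inspect the sets with at most 20 nodes. Suppose $S$ is found. Consider the sets $U$ of nodes $u\in B$ with $t(u)>0$ such that $|U\cap B_i|\le1$ for $i=1,2$. Let $g(U)$ be the largest weight of a hamiltonian path of $S$ that lies in the support, contains the full edges of $E(S)$, and has all nodes of $U$ as ends. Such a path exists, by Lemma 4 applied to independent choices in $B_1$ and $B_2$.

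By the same lemma, every distribution satisfying (3) has $\mathbb E\,g(U)\ge\sum_{e\in E(S)}w_ey_e$. Linear programming duality therefore gives numbers $c_0$ and $c_u$ with

$$c_0+\sum_{u\in U}c_u\le g(U)\ \text{ for all }U,\qquad c_0+\sum_uc_ut(u)\ge\sum_{e\in E(S)}w_ey_e .$$

Shrink $S$. Put $w'_{s_1s_2}=c_0$. For an edge $s_iv$ in the new support, let $w'_{s_iv}$ be the maximum of $w_{uv}+c_u$ over the nodes $u\in B_i$ with $y_{uv}>0$. Keep the other weights. Then $w'y'\ge wy$. A solution $L'$ of the smaller problem expands to a solution of weight at least $w'(L')$, by using the maximizing nodes $u$ and a path of weight $g(U)$.

4) For $n\le3$ and in case (A), take a heaviest forest in the support that contains the full edges. In case (B), raising the edge does not lower $wy$, by step 2.

5) In case (C), use the notation of Lemma 8, and let $e_p$ be the edge joining a neighbour $p$ to $q$ or $q'$. For each $p$, subtract $\frac12w_{e_p}$ from the weight of $f_p$, and call the new weights $w'$. The expected weight of the extension of $L_0$ is

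$$w'(L_0)+w_{qq'}+\tfrac12\sum_pw_{e_p}.$$

At the restriction of $y$, this affine function has the value $wy$. So we solve the smaller problem for $w'$ and take the better of the two extensions.

No step increases the number of nodes or of fractional edges, and each reduction lowers one of them. So there are $O(n^2)$ steps. Vertices of $R(y)$ have polynomial encoding length. If basic dual solutions are used in step 3, each new weight is a combination of boundedly many old weights, with coefficients from a fixed finite set of rationals. Hence the weights, written over a common denominator, grow by $O(1)$ bits per step. □

**Corollary 14.** *Let $n\ge6$ and let $w\ge0$ be rational. Let $\mathrm{LP}$ be the maximum of $wx$ subject to $0\le x\le1$, $x(\omega(v))\le2$ for all $v$, and (1) for $3\le|S|\le5$. Then a hamiltonian cycle of weight at least $\frac56\mathrm{LP}$ can be found in polynomial time. In particular, its weight is at least 5/6 of the maximum.*

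*Proof.* If $x$ is optimal, then $\frac56x$ satisfies the system of Theorem 11, so it is admissible. Apply Theorem 13 and complete the linear forest to a hamiltonian cycle. □

The threshold 5/3 is exact, but we do not know whether the factor 5/6 in Corollary 14 is. The vector of Proposition 2 with $\beta=2$ shows that the factor cannot exceed 8/9. We also leave open how far the threshold rises when the 2-matching constraints are added, and whether the condition $\Delta/\ln n\to\infty$ in Theorem 12 can be replaced by $\Delta\to\infty$.
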